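# Trading Training Rounds for Restarts in Policy Search by Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantee for DPSDP (Yuan and Xie, 2025) relies on $H$ sequential rounds of training, one per turn. Its practical version uses a single round and restarts the reference policy from intermediate states. We determine how far both resources can be reduced when the environment's responses are random and unknown. We assume that the reference policy covers the states of one optimal policy, that action probability ratios are at most $C_{\mathcal A}$, and that a finite class represents the $Q$-value differences of a policy class closed under greedy improvement. Suppose a learner has $K$ rounds and may restart at $c$ intermediate turns fixed in advance. For every $\eta>0$, it needs $C_{\mathcal A}^{(1-\eta)H/(K+c+1)}$ rollouts in the worst case, up to polynomial factors. This holds with state concentrability $(4K)^{O_\eta(1)}$, which is constant for fixed $K$. Conversely, with evenly spaced restart turns, $C_{\mathcal A}^{\lceil H/(K+c+1)\rceil}$ rollouts suffice up to polynomial factors, by an algorithm that is not computationally efficient. In the worst-case exponent, one restart turn is therefore worth one training round.

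## 1 Introduction

A language model that works over many turns can be trained backward, fitting each turn against the policy already learned for later turns. This is Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003). Yuan and Xie (2025) adapt it to answer refinement under the name DPSDP. They bound its suboptimality by $O(H\sqrt{C_{\mathcal S}C_{\mathcal A}\varepsilon_{\sf stat}})$, where $\varepsilon_{\sf stat}$ is the error in fitting $Q$-value differences. The bound is attractive because $C_{\mathcal S}$ measures coverage of one optimal policy's *states*. That policy's *trajectories* may be exponentially unlikely under the reference policy.

The price is a chain of $H$ rounds, since the labels for one turn depend on the training of the next. Practical DPSDP breaks this chain. It collects all data from the reference policy, restarting several times at each state of a trajectory. The resulting analysis has an additional error term, which is assessed by experiment at $H=3$. The value of restarting is also assessed by experiment.

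Both resources can be expensive. A round requires a new deployment, and a restart requires a snapshot of every tool or feedback provider involved. How many of each does a guarantee under state coverage require? Existing lower bounds on rounds concern learners that lack a covering policy (Huang et al., 2022). Offline lower bounds concern a single round (Foster et al., 2022; Jia et al., 2024; Liu et al., 2026). Positive results for simulators allow restarts at every step (Mhammedi et al., 2024; Xi and Xie, 2026).

**Contribution.** We identify the worst-case exponent as $H/(K+c+1)$, for $K$ rounds and $c$ restart turns fixed in advance, under the coverage and representation assumptions of Section 2. First, we prove a lower bound against all learners, with this exponent up to a factor $1-\eta$. The hard instances have unknown stochastic transitions and $C_{\mathcal S}=(4K)^{O_\eta(1)}$. On them, $H$ rounds of regression satisfy both hypotheses of the DPSDP theorem with polynomially many rollouts. Second, we give an algorithm attaining the exponent. Finally, we deduce that for a constant number of actions, polynomial sample complexity requires $K+c=\Omega(H/\log H)$, and that this order suffices however it is divided between $K$ and $c$.

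## 2 Problem Setup and Preliminaries

Consider an episodic Markov Decision Process (MDP) with turns $1,\dots,H$ and finite state and action spaces. An unknown kernel draws $(r_h,s_{h+1})$ given $(s_h,a_h)$. It models every party that is not being trained, such as a tool or a frozen critic. Rewards are nonnegative, and $R_h=\sum_{t\ge h}r_t\le1$. We write $Q_h^\pi$ and $V_h^\pi$ for the value functions, $\mathcal J(\pi)$ for the expected return, and $d_h^\pi$ for the law of $s_h$. We abbreviate $f_h(s,\pi)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}f_h(s,a)$.

The learner knows a reference policy $\pi_{\sf ref}$, a finite policy class $\Pi=\prod_h\Pi_h$, and a finite class $\mathcal F=\prod_h\mathcal F_h$ of $[0,1]$-valued functions of $(s,a)$.

**Assumption 1 (Coverage).** Some optimal policy $\pi^\star\in\Pi$ satisfies $d_h^{\pi^\star}\le C_{\mathcal S}\,d_h^{\pi_{\sf ref}}$ for all $h$. Every $\pi\in\Pi$ satisfies $\pi_h(a\mid s)\le C_{\mathcal A}\,\pi_{\sf ref}(a\mid s)$.

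**Assumption 2 (Representation).** For every $h$:

1. For each $\pi\in\Pi$, there is $f_h^\pi\in\mathcal F_h$ such that $f_h^\pi(s,a)-Q_h^\pi(s,a)$ does not depend on $a$.
2. For each $f_h\in\mathcal F_h$, some rule in $\Pi_h$ is supported on $\arg\max_a f_h(s,a)$ at every state $s$.

Yuan and Xie assume directly that the trained policy fits its own $Q$-value differences. Assumption 2 is a counterpart that does not refer to a particular algorithm. Appendix B.4 verifies their assumption on our hard instances.

**Rounds and restarts.** Fix a set $T\subseteq\{2,\dots,H\}$ of *restart turns*, and let $T^+=T\cup\{1\}$. A *round* is one forward sweep through the turns, during which the learner runs many copies of the environment in parallel.

- At turn 1, it may launch copies from the initial distribution.
- At a turn $h\in T^+$, it may launch copies from any turn-$h$ state seen in this or an earlier round. Such a copy inherits that state's history.
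- At every turn, it may drop copies. It chooses actions for the others using everything observed so far, in all copies. They then transition independently.

A *$(K,T,n)$-learner* uses $K$ rounds and makes at most $n$ transitions at each turn, summed over rounds. We call $n$ its number of rollouts. It may randomize, use unlimited computation, and output any history-dependent policy $\hat\pi$.

Ideal DPSDP takes $H$ rounds. The data collection of practical DPSDP takes one round with restarts at every turn.

## 3 The Trade-off between Rounds and Restarts

We first develop the hard instance and state the lower bound. We then give an algorithm with the matching exponent.

### 3.1 Hard Instance Development

The optimal policy follows a secret action sequence along a main track. At random times the process exits to a side track, and a wrong action at the exit caps the final reward. The caps are arranged so that many errors in a late block of turns conceal all earlier errors. The learner can therefore uncover only one block per round.

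Side tracks remember their action histories, so the reference policy covers them poorly. We keep the optimal policy off them using a hidden tape that decides when exits happen. The tape has no effect on the value of any policy in $\Pi$, so $\mathcal F$ need not reveal it. A restart could reveal it, so each restart turn is followed by a block in which the tape is almost certainly redrawn. Thus a round and a restart turn each use up one block.

**Turns.** Fix $A\ge2$, $K\ge1$, a set $T$ of size $c$, and $\gamma\in(0,1/2]$. Define $m$, $\ell$ and $p$ by
$$m=\Big\lfloor\frac{H-1}{K+c+1+\gamma}\Big\rfloor,\qquad \ell=\lceil\gamma m\rceil,\qquad (1-p)^\ell=\frac1{4K},$$
and suppose $m\ge1$. The intervals $[t,t+m-1]$ with $t\in T^+$ are called *shields*. Since $(K+c+1)m+\ell\le H$, at least $Km+\ell$ turns lie outside all shields. The first $Km+\ell$ of them are *active*.

Split the active turns, in time order, into blocks $I_{K+1},I_K,\dots,I_1$. The block $I_{K+1}$ has $\ell$ turns and the others have $m$. Put
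$$j_k=\min I_k,\qquad U_k=I_1\cup\dots\cup I_k,\qquad U_0=\varnothing,\qquad \tau_k=\frac{k-1}{4K}.$$

**Payoffs.** The secret is $\theta\in[A]^H$. An *error* is an action $a_h\ne\theta_h$. For an action sequence, set $v_{H+1}=1$ and define backward
$$u_h=\begin{cases}\min\{v_{h+1},\tau_k\}&\text{if }h\in I_k\text{ and }a_h\neq\theta_h,\\ v_{h+1}&\text{otherwise,}\end{cases}\qquad v_h=(1-p)v_{h+1}+p\,u_h.\tag{1}$$
Both $u_h$ and $v_h$ depend only on which active turns $t\ge h$ are errors.

**Dynamics.** A latent state consists of a *label* and a *tape* in $\{0,1\}^m$. The label is $\mathsf{wait}$, $\mathsf{main}$, or $\mathsf{side}(t,a_t,\dots,a_{h-1})$ with $t$ active. The initial state is $(\mathsf{wait},0^m)$. At turn $h$:

1. After an error, the tape is redrawn with independent $\mathrm{Ber}(p)$ bits. If $h$ is active and the label is $\mathsf{main}$, a separate $\mathrm{Ber}(p)$ coin decides whether the process *exits*.
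2. After a correct action at an active turn with label $\mathsf{main}$, the first tape bit is read and removed, and a zero is appended. The process exits if the bit read is 1. Any other correct action leaves the tape unchanged.
3. An exit gives the label $\mathsf{side}(h,a_h)$. A side label appends the current action. If $h+1=j_k$, then $\mathsf{wait}$ becomes $\mathsf{main}$ with probability $1/2$ for $k=K+1$, and $1/k$ for $k\le K$. Otherwise the label is unchanged.

The process thus enters $\mathsf{main}$ at $j_{K+1}$ with probability $1/2$, and at each other $j_k$ with probability $1/(2K)$. The label $\mathsf{wait}$ exists only before $j_1$. The only reward follows the last action. It is Bernoulli, with mean 1 if the process never exited and mean $u_t$ if it exited at turn $t$.

**Observed states.** Fix a large integer $L$ and bijections $\sigma_h:\{0,1\}^m\times[L]\to[2^mL]$. At turn $h\ge2$, the state is the label together with a *tag* $\sigma_h(z,i)$, where $z$ is the tape and $i$ is a fresh uniform index. The state determines the latent state, so this defines a fully observed MDP $M_{\theta,\sigma}$. The learner knows neither $\theta$ nor $\sigma$.

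**Classes.** The reference policy is uniform. The class $\Pi_h$ consists of the $A$ constant actions and the uniform rule. The class $\mathcal F_h$ consists of the functions $Q_h^\pi$, over all $\pi\in\Pi$ and all $M_{\theta,\sigma}$.

### 3.2 Lower Bound Analysis

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $\lambda_\eta$ with the following property. Let $A\ge2$, $K\ge1$, and $T\subseteq\{2,\dots,H\}$ with $|T|=c$. Suppose*
$$1\le n\le\frac{A^{(1-\eta)H/(K+c+1)}}{100\,HA^2}.$$
*Then there is a family of MDPs with $A$ actions, one initial state and a binary terminal reward, sharing $\pi_{\sf ref}$, $\Pi$ and $\mathcal F$, such that:*

1. *Every member satisfies Assumptions 1 and 2 with $C_{\mathcal A}=A$ and $C_{\mathcal S}=(4K)^{\lambda_\eta}$. Moreover, $\pi_{\sf ref}\in\Pi$, $Q_h^\pi\in\mathcal F_h$ for all $\pi\in\Pi$, and $\log|\Pi|,\ \log|\mathcal F_h|=O(H\log A)$.*
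2. *Every $(K,T,n)$-learner has $\mathbb E[\mathcal J(\pi^\star)-\mathcal J(\hat\pi)]\ge1/10$ on some member.*

The theorem holds for every placement of the restart turns. Its coverage coefficient does not depend on $H$, $A$ or $c$. The proof is in Appendix B.1.

### 3.3 A Matching Algorithm

Suppose $K+c+1\le H$, and let $w=\lceil H/(K+c+1)\rceil$. Split the turns into consecutive nonempty intervals $G_0,\dots,G_{K+c}$ of length at most $w$. Put $t_j=\min G_j$, $e=\max G_{c+1}$, and $T=\{t_1,\dots,t_c\}$.

The $K$ rounds learn the last $K$ intervals by importance sampling, as in BlockPSDP (Li, 2026). The final round also learns the first $c+1$ intervals. It does so by testing candidate value functions and acting pessimistically over those that pass.

For an interval $G$ and a pair $(\pi,f)$, define
$$\rho_G=\prod_{h\in G}\frac{\pi_h(a_h\mid s_h)}{\pi_{\sf ref}(a_h\mid s_h)},\qquad Y_h=R_h-\sum_{t=h}^{e}\big(f_t(s_t,a_t)-f_t(s_t,\pi)\big).$$
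For $h\in G_{c+1}$, also define
$$g_h^f(s)=f_h(s,\pi)-f_h(s,\pi_{\sf ref}),\qquad X_h=\big(\rho_{[h,e]}-\rho_{[h+1,e]}\big)R_h.$$
An empty product equals 1.

> **Algorithm 1: Blockwise Policy Search with Restarts**
>
> **Input:** sample sizes $M,N$ and tolerance $\xi$.
>
> 1. For $j=K+c,\dots,c+1$, use one round as follows. Collect $M$ trajectories that follow $\pi_{\sf ref}$ through the end of $G_j$ and $\hat\pi$ afterward. Choose the rules of $\hat\pi$ on $G_j$ from $\Pi$ to maximize the empirical mean of $\rho_{G_j}R_{t_j}$.
> 2. Let $\mu$ be the policy executed in the last round, and let $\widehat{\mathbb E}$ average over its $M$ trajectories. During that same round, for each $j=1,\dots,c$, run $\mu$ to obtain $N$ independent states at turn $t_j$. Restart $\mu$ from each of them $M$ times. Let $\hat b_{j,i}(\pi,f)$ be the mean of $(\rho_{G_j}-1)Y_{t_j}$ over the restarts from the $i$-th state.
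> 3. Call $\pi\in\Pi$ a *candidate* if it agrees with the rules chosen in step 1. For each candidate, let $\mathcal V_\pi$ contain those $f\in\mathcal F$ that pass both tests:
>    - (a) $\frac1N\sum_i|\hat b_{j,i}(\pi,f)|\le\xi$ for $j=1,\dots,c$;
>    - (b) $\widehat{\mathbb E}\big[\operatorname{sgn}\big(g_h^f(s_h)-g_h^{f'}(s_h)\big)\big(g_h^f(s_h)-X_h\big)\big]\le\xi$ for all $h\in G_{c+1}$ and $f'\in\mathcal F$.
>
> **Output:** a candidate $\hat\pi$ maximizing $\min_{f\in\mathcal V_\pi}\widehat{\mathbb E}[\rho_{G_0}Y_1]$, where an empty $\mathcal V_\pi$ scores $-\infty$.

**Theorem 2.** *Let $K\ge1$, $c\ge0$, $K+c+1\le H$, and $\varepsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, Algorithm 1 with the parameters of Appendix B.2 is a $(K,T,n)$-learner with*
$$n=\widetilde O\Big(C_{\mathcal A}^{\lceil H/(K+c+1)\rceil}\cdot\frac{C_{\mathcal S}^4H^9}{\varepsilon^4}\log^2\frac{|\Pi||\mathcal F|}{\delta}\Big),$$
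*and $\mathcal J(\pi^\star)-\mathcal J(\hat\pi)\le\varepsilon$ with probability at least $1-\delta$.*

We have not optimized the polynomial factor, and the algorithm enumerates $\Pi$ and $\mathcal F$. The proof is in Appendix B.2.

**Corollary 3.** *Fix $A\ge2$ and a uniform reference policy. Under Assumptions 1 and 2, expected suboptimality below $1/10$ with $\mathrm{poly}(H,C_{\mathcal S},\log(|\Pi||\mathcal F|))$ rollouts requires $K+c=\Omega(H/\log H)$. It is achievable whenever $K\ge1$ and $H/\log_2H\le K+c<H$.*

*Proof.* For necessity we may assume $K\le H$. With $\eta=1/2$, the instances of Theorem 1 have $C_{\mathcal S}$ and $\log(|\Pi||\mathcal F|)$ polynomial in $H$. A polynomial number of rollouts then forces $H/(K+c+1)=O(\log H)$. Sufficiency is Theorem 2 with $\varepsilon=\delta=1/25$. ∎

## 4 Discussion

**Restart vs. non-restart data.** With one round and no intermediate restarts, the exponent is $H/2$. Sampling many complete trajectories per problem does not help, since our instances have a single initial state. With one round and $c=H-2$, Algorithm 1 executes only $\pi_{\sf ref}$ and needs polynomially many rollouts. Restarted reference data therefore support a guarantee with no additional approximation term, given enough branches and a different training objective. For one round, restarts at $\Omega(H/\log H)$ turns are necessary even when $A$ and $C_{\mathcal S}$ are constants.

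**State vs. trajectory coverage.** Importance sampling of whole trajectories needs $C_{\mathcal A}^H$ rollouts up to polynomial factors, with no assumption on states. Without further rounds or restarts, state coverage and Assumption 2 together halve this exponent in the worst case. Any further gain must be paid for with rounds or restarts.

**Trained vs. external feedback.** The proof of the DPSDP guarantee applies to any MDP, and Theorem 1 limits improvements at that level of generality. Our construction uses unknown random transitions. In the experiments of Yuan and Xie, the learner controls both agents and can replay any conversation. Every turn is then a restart turn, and Theorem 2 is the relevant result.

## 5 Conclusion and Future Research Direction

Under single-policy coverage and a greedy-closed representation of $Q$-value differences, rounds and restart turns enter the worst-case sample exponent only through their sum. Either resource can replace the other, but polynomial sample complexity requires nearly $H$ of them in total.

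Two questions remain. Our coverage coefficient grows polynomially with $K$, and we do not know the exponent when $K$ grows while $C_{\mathcal S}$ stays fixed. Our restart turns are also fixed before the instance is chosen, so the lower bound does not cover learners that select them randomly or adaptively.

## References

- J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. arXiv:2202.06450, 2022.
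- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. COLT, 2025.
- G. Li. The sample complexity of policy learning with $\mu$-resets. arXiv:2608.07772, 2026.
- H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- Z. Mhammedi, D. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.
- V. Tkachuk, G. Weisz, and C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.
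- S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- Y. Yuan and T. Xie. Reinforce LLM reasoning through multi-agent reflection. ICML, 2025. arXiv:2506.08379.

# Appendix

## A Related Work

**Offline lower bounds.** Foster et al. (2022) show that realizability and concentrability do not suffice for offline learning from transitions. Jia et al. (2024) prove exponential hardness of policy evaluation from trajectories. Liu et al. (2026) prove an exponential lower bound for policy optimization from trajectories, under $Q^\star$-realizability, Bellman completeness and single-policy coverage. From this line of work we take the idea of hiding states that have equal values but different transitions behind a random decoder. These results allow neither further rounds nor restarts. In the other direction, Tkachuk et al. (2024) show that one batch of trajectories suffices when *all* policies are covered and have linear action values. Assumption 2 concerns only policies in $\Pi$, which is what PSDP needs.

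**Limited adaptivity.** Huang et al. (2022) prove that nearly $H$ deployments are needed in linear MDPs. Their argument tracks a boundary of knowledge that advances a little with each deployment, and ours has the same outline. Their boundary moves forward as new states are reached. Ours moves backward, although the optimal policy's states are covered from the outset.

**Restarts and policy search.** Mhammedi et al. (2024) and Xi and Xie (2026) show that repeated sampling from a state makes value realizability sufficient under suitable coverage. Krishnamurthy et al. (2025) and Li (2026) give exponential lower bounds for exploratory resets when the policy class is not closed under improvement. Our instances have this closure and are easy with $H$ rounds.

Algorithm 1 combines known tools: BlockPSDP (Li, 2026), repeated sampling of Bellman residuals (Baird, 1995), sign tests for $L_1$ estimation (Devroye and Lugosi, 2001), and pessimism over a version space (Xie et al., 2021). To our knowledge, the construction of Section 3.1 and the exponent $H/(K+c+1)$ are new.

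## B Theoretical Proofs

### B.1 Proof of Theorem 1

Let $\mathrm{ent}$ denote binary entropy in bits. Choose $\gamma\in(0,1/2]$ with $2\gamma+\mathrm{ent}(\gamma)\le\eta$, and set
$$\kappa=\gamma+\mathrm{ent}(\gamma),\qquad \lambda_\eta=1+2/\gamma,\qquad L=50H(n+1)^2.$$
We have $m\ge(1-\gamma)H/(K+c+1)-2$ and $(1-\kappa)(1-\gamma)\ge1-\eta$. The hypothesis on $n$ therefore gives
$$100Hn\le A^{(1-\kappa)m}.\tag{2}$$
In particular $m\ge1$, so the construction is defined. Part 1 follows from the next two lemmas. All lemmas are proved in Appendix B.3.

**Lemma 4 (Representation).** *For $\pi\in\Pi$, the function $Q_h^\pi$ depends on neither the tag nor $\sigma$. The action $\theta_h$ maximizes it at every state. Hence $|\mathcal F_h|\le A^H(A+1)^H$ and Assumption 2 holds.*

**Lemma 5 (Coverage).** *The policy $\pi^\star$ that plays $\theta$ has return 1 and satisfies Assumption 1 with $C_{\mathcal A}=A$ and $C_{\mathcal S}=(4K)^{1+2/\gamma}$.*

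For part 2, draw $\theta$ and the bijections $\sigma_h$ independently and uniformly. Run the output policy for one more episode, and regard this episode as round $K+1$. There are now at most $n+1$ transitions at each turn.

Let $\mathcal E$ be the event that the extra episode exits during $I_{K+1}$ and that its action at the exit is an error. On $\mathcal E$, its mean reward is at most $\tau_{K+1}=1/4$, whatever it does later. Thus
$$\mathbb E[\mathcal J(\pi^\star)-\mathcal J(\hat\pi)]\ge\tfrac34\Pr(\mathcal E).\tag{3}$$

**Step 1: Removing the tags.** At each turn, draw the indices $i\in[L]$ without replacement across all copies and rounds. This changes the law of the interaction by at most $H(n+1)^2/(2L)=0.01$ in total variation.

Each $\sigma_h$ is now evaluated at distinct points. Sampling it lazily, each new tag is uniform among the unused tags, regardless of $\theta$ and the tapes. The learner could generate such tags itself. It therefore suffices to study a randomized learner that sees only labels and rewards. Call its interaction the *label process*.

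**Step 2: An ideal process.** A *window* is either a shield contained in $[H]$ or a set of $m$ active turns that are successive among the active turns. Distinct windows have distinct first turns, so there are at most $H$ windows.

A *hit* occurs in round $k$ when a copy plays the last turn of a window $W$ disjoint from $U_{k-1}$, and its history has fewer than $\ell$ errors on $W$. The sets $U_k$ increase with $k$. So if no hit has occurred, every history present in round $k$ has at least $\ell$ errors on each completed window disjoint from $U_{k-1}$. This includes inherited histories.

**Lemma 6 (Exit law).** *Condition on $\theta$ and on the history of the label process, including the current actions, and suppose no hit has occurred. Consider a copy labeled $\mathsf{main}$ at an active turn $h$. If all turns in $[h-m,h]$ are active, and its history has label $\mathsf{main}$ and no error on all of them, then it does not exit. Otherwise it exits with probability $p$, independently of the other copies.*

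**Lemma 7 (Masking).** *If an action sequence has at least $\ell$ errors on $I_k$, where $k\le K$, then $u_t=v_{j_k}$ for every $t<j_k$.*

Define the *ideal process* using the same learner and the same entry rule, with two changes in round $k$.

- A copy labeled $\mathsf{main}$ at an active turn $h$ exits according to a fresh $\mathrm{Ber}(p)$ coin, with one exception. It does not exit if $[h-m,h]\subseteq U_k$ and its history has label $\mathsf{main}$ and no error throughout this interval.
- A copy that exited at $t\in U_k$ has mean reward $u_t$. One that exited at $t\notin U_k$ has mean reward $v_{j_k}$.

In round $k$, these rules consult $\theta$ only on $U_k$.

We claim that the two processes have the same transition laws until the first hit. For rewards in a round $k\le K$, the block $I_k$ is a window disjoint from $U_{k-1}$, so Lemma 7 applies. In round $K+1$ the reward rules are identical.

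For exits, Lemma 6 leaves only one possible disagreement. The interval $[h-m,h]$ would have to be active and error-free, with $h-m<j_k$. In that case $[h-m,h-1]$ is a window that begins before $I_k$. It is disjoint from $U_{k-1}$, because $k\le K$ and $|I_k|=m$. It has no errors, so a hit has already occurred. This proves the claim.

We can therefore couple the two processes to agree until the first hit.

**Step 3: Hits are rare in the ideal process.** Fix a window $W$. Let $k\le K+1$ be the last round for which $W\cap U_{k-1}=\varnothing$. We check that $\theta_W$ is not consulted before the actions at the last turn of $W$ in round $k$ have been chosen.

If $W$ is a shield, then $\theta_W$ is never consulted. Otherwise $W$ ends no later than $I_k$. Earlier rounds consult only $\theta_{U_{k-1}}$. In round $k$, the exit rule consults $\theta$ only when $[h-m,h]\subseteq U_k$. This requires $h>\max I_k$, since $I_k$ consists of the earliest elements of $U_k$ and has size at most $m$. Rewards arrive only after the last action.

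At most $n+1$ action strings are completed on $W$ during rounds $1,\dots,k$. By the preceding paragraph, they are jointly independent of the uniform string $\theta_W$. Since $\ell-1<\gamma m$, each has fewer than $\ell$ errors with probability
$$A^{-m}\sum_{i<\ell}\binom mi(A-1)^i\le 2^{m\,\mathrm{ent}(\gamma)}A^{\gamma m-m}\le A^{-(1-\kappa)m}.$$
By (2), a hit has probability at most $H(n+1)A^{-(1-\kappa)m}\le0.02$.

**Step 4: The final episode.** In the ideal process, the extra episode enters $\mathsf{main}$ at $j_{K+1}$ with probability $1/2$. It then exits during $I_{K+1}$ with probability $1-(1-p)^\ell\ge3/4$. Up to that exit, $\theta$ has not been consulted on $I_{K+1}$. The action at the exit is therefore an error with probability $1-1/A\ge1/2$.

Thus $\mathcal E$ has probability at least $3/16$ in the ideal process. Steps 1–3 and (3) give
$$\mathbb E[\mathcal J(\pi^\star)-\mathcal J(\hat\pi)]\ge\tfrac34\big(\tfrac3{16}-0.03\big)>\tfrac1{10}.$$
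Some $(\theta,\sigma)$ attains at least this average. ∎

### B.2 Proof of Theorem 2

Put $D=C_{\mathcal A}^w$, and choose
$$\xi=\frac{\varepsilon}{5C_{\mathcal S}H},\qquad N=\Big\lceil\frac{8H^2}{\xi^2}\log\frac{4H|\Pi||\mathcal F|}\delta\Big\rceil,\qquad M=\Big\lceil\frac{80H^2D}{\xi^2}\log\frac{16HN|\Pi||\mathcal F|^2}\delta\Big\rceil.$$
The number of rollouts is at most $(K+cN)M\le HNM$, which has the stated order.

For $\pi\in\Pi$ agreeing with $\mu$ after turn $e$, and for $f\in\mathcal F$, define
$$\Phi(\pi,f)=\mathbb E^\mu[\rho_{G_0}Y_1],\qquad b_j(s)=\mathbb E^\mu\big[(\rho_{G_j}-1)Y_{t_j}\mid s_{t_j}=s\big]\quad(1\le j\le c+1).$$

**Lemma 8 (Block residuals).** *For such $\pi$ and $f$,*
$$\mathcal J(\pi)=\Phi(\pi,f)+\sum_{j=1}^{c+1}\mathbb E_{s\sim d^\pi_{t_j}}b_j(s).\tag{4}$$
*If $f=f^\pi$, then every $b_j$ vanishes. Moreover, $\mathbb E^\mu[X_h\mid s_h]=g_h^{f^\pi}(s_h)$ for $h\in G_{c+1}$, and for every $f$,*
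$$b_{c+1}(s)=\sum_{h\in G_{c+1}}\mathbb E^\mu\big[g_h^{f^\pi}(s_h)-g_h^f(s_h)\mid s_{t_{c+1}}=s\big].\tag{5}$$

**Step 1: Concentration.** We have $|Y_h|\le2H$. Each variable $Z$ that the algorithm averages over $M$ samples satisfies $|Z|\le2H(\rho+\rho'+1)$, for likelihood ratios $\rho,\rho'$ over at most $w$ turns. These ratios have mean 1 and are at most $D$. Hence $|Z|\le6HD$ and $\mathbb E|Z|\le6H$, so $\mathbb EZ^2\le36H^2D$. The same bounds hold conditionally on a restart state.

By Bernstein's inequality, such an average misses its mean by more than $\xi$ with probability at most $2\exp(-M\xi^2/(80H^2D))$. In each round, condition on the earlier rounds and take a union bound over all functions and all rules not yet fixed. There are at most $4HN|\Pi||\mathcal F|^2$ averages in total. All are $\xi$-accurate with probability at least $1-\delta/2$.

Next, $|b_j|\le4H$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the mean of $|b_j|$ over the $N$ restart states is within $\xi$ of $\mathbb E^{\pi_{\sf ref}}|b_j(s_{t_j})|$, for all $j\le c$, $\pi$ and $f$. Assume that both events hold.

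**Step 2: The last $K$ intervals.** Fix $j\ge c+1$. Apply Assumption 2 backward through $G_j$, starting from the later rules of $\hat\pi$. This gives $\bar\pi\in\Pi$ that plays $G_j$ optimally from every state, given those later rules. The choice in step 1 of the algorithm ensures
$$\mathbb E^{\pi_{\sf ref}}\big[V_{t_j}^{\bar\pi}(s_{t_j})-V_{t_j}^{\hat\pi}(s_{t_j})\big]\le2\xi.$$
The integrand is nonnegative, so its mean under $\pi^\star$ is at most $2C_{\mathcal S}\xi$.

Consider following $\pi^\star$ through $G_j$ and $\hat\pi$ afterward. The value of this policy at turn $t_j$ is at most $V_{t_j}^{\bar\pi}$. Switching to $\hat\pi$ one interval earlier therefore loses at most $2C_{\mathcal S}\xi$. Let $\pi^\circ$ be the candidate that follows $\pi^\star$ on $G_0,\dots,G_c$. Summing over $j$ gives
$$\mathcal J(\pi^\star)-\mathcal J(\pi^\circ)\le2KC_{\mathcal S}\xi.\tag{6}$$

**Step 3: The first $c+1$ intervals.** By Lemma 8, every candidate $\pi$ has $f^\pi\in\mathcal V_\pi$ and $\Phi(\pi,f^\pi)=\mathcal J(\pi)$.

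Now take any $f\in\mathcal V_{\pi^\circ}$. Test (a) gives $\mathbb E^{\pi_{\sf ref}}|b_j|\le3\xi$ for $j\le c$. Test (b), with $f'=f^{\pi^\circ}$, gives $\mathbb E^{\pi_{\sf ref}}|g_h^f-g_h^{f'}|\le2\xi$ for $h\in G_{c+1}$. By (5), $\mathbb E^{\pi_{\sf ref}}|b_{c+1}|\le2w\xi$.

The policies $\pi^\circ$ and $\pi^\star$ have the same state distributions through turn $t_{c+1}$. Coverage and (4) therefore give
$$\Phi(\pi^\circ,f)\ge\mathcal J(\pi^\circ)-(3c+2w)C_{\mathcal S}\xi.$$
The output rule and the accuracy of the averages yield
$$\mathcal J(\hat\pi)\ge\min_{f\in\mathcal V_{\hat\pi}}\Phi(\hat\pi,f)\ge\min_{f\in\mathcal V_{\pi^\circ}}\Phi(\pi^\circ,f)-2\xi.$$
Together with (6), the suboptimality is at most $(2K+3c+2w+2)C_{\mathcal S}\xi\le5HC_{\mathcal S}\xi=\varepsilon$. ∎

### B.3 Proofs for Supporting Lemmas

**Proof of Lemma 4.** Fix the actions $a_h,\dots,a_H$. From a side label with exit turn $t$, the expected reward is $u_t$.

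We show by backward induction that from $\mathsf{main}$ it is $v_h$, for every tape. At an inactive turn the process stays on $\mathsf{main}$, and $v_h=v_{h+1}$. After a correct action at an active turn, staying gives $v_{h+1}$ and exiting gives $u_h=v_{h+1}$, so the tape is irrelevant. After an error at an active turn, the exit coin is independent of the tape, and the expected reward is $(1-p)v_{h+1}+pu_h=v_h$.

From $\mathsf{wait}$, the expected reward is a fixed mixture of the $v_{j_k}$ with $j_k>h$.

In (1), both $u_t$ and $v_t$ are nondecreasing in $v_{t+1}$. Neither decreases when $a_t$ is replaced by $\theta_t$. So replacing $a_h$ by $\theta_h$ never lowers the expected reward, from any label. Each $\pi\in\Pi$ draws its actions independently of the states, so averaging over the later actions proves both claims. Finally, $Q_h^\pi$ is determined by $(\theta,\pi)$, which bounds $|\mathcal F_h|$. ∎

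**Proof of Lemma 5.** The bound on $C_{\mathcal A}$ holds because $\pi_{\sf ref}$ is uniform. Under $\pi^\star$ the tape is always $0^m$, so there is no exit and the return is 1. Given the latent state, the tag has the same law under every policy. It therefore suffices to cover $(\mathsf{wait},0^m)$ and $(\mathsf{main},0^m)$.

The probability of the label $\mathsf{wait}$ does not depend on the policy. Under $\pi_{\sf ref}$, a waiting tape is either the initial tape or an unread random one. It is all zero with probability at least $(1-p)^m$.

Now suppose that $\mathsf{main}$ is possible at turn $h$, and let $j_k$ be the latest block start with $j_k\le h$. Condition on the reference policy's action sequence. Entry occurs at $j_k$ with probability at least $1/(2K)$, independently of the tapes. At most $m$ exit decisions occur between entry and arrival at turn $h$.

The latent state at turn $h$ is $(\mathsf{main},0^m)$ if the bits making those decisions, and the $m$ bits then on the tape, are all zero. The action sequence and entry time determine which bits these are. Each is a fixed zero or an independent $\mathrm{Ber}(p)$ bit. The reference probability of this latent state is thus at least
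$$\frac{(1-p)^{2m}}{2K}=\frac{(4K)^{-2m/\ell}}{2K}\ge(4K)^{-1-2/\gamma}.\qquad∎$$

**Proof of Lemma 6.** After an error at turn $h$, the exit uses a fresh coin, as claimed. Suppose the action is correct. We sample each random tape bit only when it is first read.

Let $t$ be the last element of $T^+$ with $t\le h$. Since $h$ is active, $h\ge t+m$. The active turns in $[t,h]$ are exactly those in $[t+m,h]$. As there has been no hit, the copy's history has an error in the shield $[t,t+m-1]$.

Let $t'\ge t$ be the turn of its last error. The current tape was drawn at that transition. No element of $T^+$ lies in $[t'+1,h]$, so no other copy has held this tape.

This copy has read the tape once at each active turn in $(t',h)$ at which its label was $\mathsf{main}$. These turns form an interval that is empty or ends at $h-1$. If there are at least $m$ of them, the next bit is an appended zero. This is exactly the first case of the lemma. Otherwise the next bit is a random bit that nobody has read, so it is a fresh $\mathrm{Ber}(p)$ sample. ∎

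**Proof of Lemma 7.** Follow (1) backward from $\max I_k$ to $j_k$. The quantity $(v-\tau_k)_+$ starts at no more than 1. It is multiplied by $1-p$ at each error in $I_k$ and is unchanged at the other turns. Hence
$$v_{j_k}\le\tau_k+(1-p)^\ell=\tau_{k+1}.$$
Every cap before $j_k$ is at least $\tau_{k+1}$. Backward induction gives $u_t=v_t=v_{j_k}$ for all $t<j_k$. ∎

**Proof of Lemma 8.** Let $\pi^{(j)}$ follow $\pi$ before turn $t_j$ and $\mu$ from then on, and put $\pi^{(c+2)}=\pi$. The variable $Y_1-Y_{t_j}$ has the same law under $\pi^{(j)}$ and $\pi^{(j+1)}$. Changing measure on $G_j$ gives
$$\mathbb E^{\pi^{(j+1)}}Y_1-\mathbb E^{\pi^{(j)}}Y_1=\mathbb E_{s\sim d_{t_j}^\pi}b_j(s).$$
We also have $\mathbb E^{\pi^{(1)}}Y_1=\Phi(\pi,f)$. The terms subtracted in $Y_h$ have conditional mean zero under $\pi$, so $\mathbb E^\pi[Y_h\mid s_h]=V_h^\pi(s_h)$ for every $f$. Summing over $j$ proves (4).

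When $f=f^\pi$, each subtracted term equals $Q_t^\pi(s_t,a_t)-V_t^\pi(s_t)$. This is the conditional mean of $r_t+V_{t+1}^\pi(s_{t+1})-V_t^\pi(s_t)$. The sum telescopes, as in the performance difference lemma (Kakade and Langford, 2002). Thus $\mathbb E[Y_h\mid s_h]=V_h^\pi(s_h)$ under every policy that agrees with $\pi$ after turn $e$. It follows that $b_j=0$.

For general $f$,
$$b_{c+1}(s)=V^\pi_{t_{c+1}}(s)-\mathbb E^\mu\Big[R_{t_{c+1}}+\sum_{h\in G_{c+1}}g_h^f(s_h)\ \Big|\ s_{t_{c+1}}=s\Big].$$
Subtracting the same identity for $f^\pi$ proves (5). Finally, a change of measure gives
$$\mathbb E^\mu[X_h\mid s_h]=Q_h^\pi(s_h,\pi)-Q_h^\pi(s_h,\pi_{\sf ref})=g_h^{f^\pi}(s_h).\qquad∎$$

### B.4 The DPSDP Hypotheses on the Hard Instances

Lemma 5 gives the coverage hypothesis of Yuan and Xie (2025). Their other hypothesis asks that the trained policy $\tilde\pi$ satisfy, at every turn,
$$\mathbb E\Big[\Big(\beta\log\frac{\tilde\pi_h(a\mid s)\,\pi_{\sf ref}(a'\mid s)}{\tilde\pi_h(a'\mid s)\,\pi_{\sf ref}(a\mid s)}-Q_h^{\tilde\pi}(s,a)+Q_h^{\tilde\pi}(s,a')\Big)^2\Big]\le\varepsilon_{\sf stat},\tag{7}$$
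where $s\sim d_h^{\pi_{\sf ref}}$ and $a,a'\sim\pi_{\sf ref}(\cdot\mid s)$. We show that $H$ rounds without restarts achieve this on our instances.

For $h=H,\dots,1$, collect $N_0$ trajectories that follow $\pi_{\sf ref}$ through turn $h$ and $\hat\pi$ afterward. Fit $\hat f_h\in\mathcal F_h$ to their returns by least squares. Let $\hat\pi_h$ be a constant action that is greedy for $\hat f_h$, which exists by Lemma 4. Since $Q_h^{\hat\pi}\in\mathcal F_h$, the standard bound for realizable least squares over a finite class gives
$$\mathbb E\big[(\hat f_h(s,a)-Q_h^{\hat\pi}(s,a))^2\big]=O\big(\log(H|\mathcal F_h|/\delta)/N_0\big)$$
for all $h$, with probability at least $1-\delta$.

For $\beta\in(0,1)$, define $\tilde\pi_h\propto\big((1-\beta)\hat\pi_h+\beta\pi_{\sf ref}\big)\exp(\hat f_h/\beta)$. This rule differs from $\hat\pi_h$ with probability at most $\beta$, so $\|Q_h^{\tilde\pi}-Q_h^{\hat\pi}\|_\infty\le H\beta$. The logarithmic term in (7) is within $\beta\log(A/\beta)$ of $\hat f_h(s,a)-\hat f_h(s,a')$. Hence (7) holds with
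$$\varepsilon_{\sf stat}=O\Big(\frac{H\log A+\log(1/\delta)}{N_0}+\beta^2\big(H+\log(A/\beta)\big)^2\Big).$$
Taking $\beta$ small, the DPSDP guarantee yields any fixed accuracy from polynomially many rollouts in $H$ rounds, on the same instances to which Theorem 1 applies.
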